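# Mixing Times and Cutoff for Semi-random Transpositions under Arbitrary Sampling Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semi-random transposition shuffle, the left hand follows a prescribed order of positions, and the card it points to is exchanged with a uniformly random card. Every order mixes $n$ cards within $n\log n+O(n)$ steps, but no general result says how long a given order takes or whether it has a cutoff. This paper answers both questions for all deterministic orders.

First, we prove that the total variation mixing time equals $\tau_\pi+O(n)$, uniformly over orders $\pi$, where $\tau_\pi$ is computed in polynomial time from the motion of a single card. Hence cutoff occurs exactly when the mixing time is superlinear in $n$. Second, we use this formula to compare orders. The slowest without-replacement order sweeps back and forth and takes $(0.1978\ldots)\,n\log n+O(n)$ steps. Random transpositions still mix in $(\frac12+o(1))n\log n$ steps when the left hand is revealed. The analysis adapts the order-specific norms that Huang, Yuan, Mao and Yin introduced for variance-reduced optimization.

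## 1 Introduction

Let $\pi=(\pi_1,\pi_2,\dots)$ be any sequence in $[n]=\{1,\dots,n\}$, and let $R_1,R_2,\dots$ be independent and uniform on $[n]$. The semi-random transposition shuffle with order $\pi$ is

$$\sigma_0=\mathrm{id},\qquad \sigma_s=(\pi_s\;R_s)\,\sigma_{s-1}.$$

Here $\sigma_s(x)$ is the position of card $x$ after $s$ steps. The family contains the star transposition shuffle and the cyclic-to-random shuffle [1], which models the cipher RC4 [11]. With an iid uniform order it is the random transposition shuffle [4].

**Table 1.** Number of steps needed to mix in total variation.

| Reference | Order | Cards followed | Result |
|---|---|---|---|
| [4] | iid uniform, hidden | all | $(\frac12+o(1))n\log n$ |
| [6, 19] | constant | all | $(1+o(1))n\log n$ |
| [13] | cyclic | all | at least $(0.123+o(1))n\log n$ |
| [7, 18] | arbitrary | all | at most $n\log n+O(n)$ |
| [15] | arbitrary | $o(\sqrt{n/\log n})$ | upper bound from one card |
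| **Theorem 1** | **arbitrary** | all | $\tau_\pi+O(n)$ |
| **Theorem 3** | slowest without replacement | all | $(0.1978\ldots)\,n\log n+O(n)$ |
| **Proposition 3** | iid uniform, revealed | all | $(\frac12+o(1))n\log n$ |

Mossel, Peres and Sinclair [13] proved that every order mixes in $O(n\log n)$ steps. They closed their paper with questions about how the mixing time depends on the order, including cutoff and the extremal orders. The universal upper bound was later sharpened to $n\log n+O(n)$ [7, 18]. That bound treats all orders alike. To our knowledge, the general problem behind these questions has remained open:

*Given an arbitrary order, what is its mixing time, and when does it have a cutoff?*

The shuffle is time-inhomogeneous, its steps do not commute, and an arbitrary order has no period whose spectrum could be computed. Incremental optimization methods present similar obstacles. For the Finito method, Huang, Yuan, Mao and Yin [9] let a weighted norm change along the order, so that each block update maps one norm to the next. The estimates telescope, and one order-specific quantity compares all orders. We observe that their weight recursion also governs a single card in the shuffle, and we carry their strategy to the whole deck.

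### 1.1 Main results

- We determine the mixing time of **every** order up to an additive $O(n)$ (Theorem 1). The order need not be periodic or balanced, and it may omit positions. A sequence of orders has cutoff if and only if its mixing time divided by $n$ tends to infinity (Theorem 2).
- We identify the slowest without-replacement order and its mixing time (Theorem 3). We also prove cutoff, conditionally on the order, for iid uniform orders and for the order with random reversals proposed by Pak in [13] (Propositions 3 and 4).

### 1.2 Other related works

The closest result is due to Pymar [15], who couples $o(\sqrt{n/\log n})$ cards with independent copies under an arbitrary order. For time-homogeneous shuffles on graphs, one card determines the spectral gap [2], and Oliveira [14] compares mixing times of exclusion processes with those of single particles. Mironov [12] studies mixing conditional on a public schedule for a different shuffle.

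Several tools in our proof come from earlier work. The Fourier bound is that of [4], and the one-step eigenvalues are from [6]. Martingale variance estimates for lower bounds were used by Wilson [20]. The role of cycles in the law of one cyclic pass is known from [8, 16]. Expansions around independent particles are classical for exclusion processes [5]. The event that every position has been chosen is central to hitting-time mixing [10].

### 1.3 Notations

Let $\mu_T$ be the law of $\sigma_T$ and let $U$ be uniform on $S_n$. Put $d(T)=\|\mu_T-U\|_{\rm TV}$, which is non-increasing, and $t_{\rm mix}(\epsilon)=\min\{T:d(T)\le\epsilon\}$. *Cutoff* means that $t_{\rm mix}(\epsilon)/t_{\rm mix}(1/4)\to1$ for every $\epsilon\in(0,1)$.

We assume $n\ge3$. The letter $C$ denotes absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Measures on $S_n$ are identified with elements of the group algebra, so one step at position $i$ is $X_i=\frac1n\sum_j(i\;j)$.

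**Visits.** Step $s$ *visits* $\pi_s$. It is a *first visit* if that position has not been visited before, and is *repeated* otherwise. Set

$$W_T=[n]\setminus\{\pi_1,\dots,\pi_T\},\qquad u_T=|W_T|,\qquad p_T=(1-1/n)^T.$$

**Without-replacement orders.** These are concatenations of arbitrary permutations of $[n]$, each called an epoch.

## 2 The Shuffle as a Block-Averaging Recursion

### 2.1 One-card reformulation

Let $P_T(x,y)=\mathbb P(\sigma_T(x)=y)$. Let $G_i$ be the stochastic matrix that replaces coordinate $i$ of a column vector by the average of the other coordinates.

**Proposition 1** (proof in Appendix A). *Put $G=G_{\pi_1}\cdots G_{\pi_T}$ and $h=\mathbf 1^\top G/n$. Then*

$$P_T(x,y)-1/n=p_T\big(G(x,y)-h(y)\big).\tag{1}$$

*Moreover, $P_T(x,y)\le2/n$ unless $x=y\in W_T$.*

**Remark 1.** Apart from averaging $n-1$ entries in place of $n$, the matrix $G_i$ is the block operator of [9] with zero objective. On row vectors it removes the weight at $i$ and spreads it evenly, which is the weight recursion of [9, Appendix D].

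### 2.2 Mixing criterion

**Definition 1.** The discrepancy and the one-card time of $\pi$ are

$$\Delta_T=\sum_{x,y}\frac{(P_T(x,y)-1/n)^2}{P_T(x,y)+1/n},\qquad \tau_\pi=\min\{T:\Delta_T\le1\}.$$

**Proposition 2** (proof in Appendix A). *For every order:*

1. $\Delta_{T+1}\le(1-1/n)\Delta_T$.
2. $n\sum_{x,y\notin W_T}(P_T(x,y)-1/n)^2\le3\Delta_T$.
3. *If $p_T\ge2/n$, then $u_Tp_T\le6\Delta_T$.*

Since $\Delta_0\le2n$, the time $\tau_\pi$ can be computed with $O(n^3\log n)$ arithmetic operations.

### 2.3 An order-specific norm

The positions of a set $D\subset[n]$ of cards form an injection $y:D\to[n]$. The arcs $x\to y(x)$ split $[n]$ into cycles and chains, where an isolated vertex counts as a chain. A cycle is *closed at time $s$* if all its vertices have been visited by step $s$, and is *open* otherwise.

**Definition 2.** Given numbers $\alpha_s\in(0,1]$, put $\phi_s(\ell)=1+n\alpha_s/\ell^2$. For a function $f$ on injections, define

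$$\Phi_s(y)=\prod_{c\text{ open}}\phi_s(|c|)\prod_{c\text{ closed}}\phi_s(|c|)^{1/2},\qquad \|f\|_{\pi,s}=\max_y\frac{|f(y)|}{\Phi_s(y)},$$

where $c$ ranges over the cycles of $y$.

As in [9], the weights follow the order and are chosen so that one step maps each norm to the next (Lemma 2).

## 3 Convergence Analysis

### 3.1 The lower bound

Linear statistics of the deck have variance at most four times that of independent cards. This gives the following bound.

**Lemma 1** (proof in Appendix B). *For every order, $d(T)\ge1-16/\Delta_T$.*

### 3.2 The upper bound

**Many cards.** A step acts on functions of injections by $X_if(y)=\frac1n\sum_jf((i\;j)y)$.

**Lemma 2** (proof in Appendix C). *We have $\|X_{\pi_s}f\|_{\pi,s}\le b_s\|f\|_{\pi,s-1}$ in each of the following cases.*

1. *For any $n\ge1$ and any $D$, with $\alpha_s\equiv1$ and $b_s=20$.*
2. *For $D=[n]$ and $\alpha_s=p_s$, with $b_s=80$ at first visits and*
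$$b_s=\exp\big(17p_{s-1}+(np_{s-1})^{-1/2}+2/n\big)$$
*at repeated steps.*

Telescoping these inequalities bounds collision probabilities.

**Lemma 3** (proof in Appendix C).

1. *Let $n\ge1$ and let $\sigma'_T$ be an independent copy of $\sigma_T$. If $D\cap W_T=\emptyset$, then $\mathbb P(\sigma_T|_D=\sigma'_T|_D)\le400^T(2/n)^{|D|}$.*
2. *If $p_T\ge1/n$ and $u_Tp_T\le6$, then $n!\sum_\sigma\mu_T(\sigma)^2\le C^n$.*

**Few cards.** A rare fixed point in $W_T$ can dominate the $\ell^2$ distance without affecting total variation. We therefore restrict to the event that every $w\in W_T$ equals $R_s$ at some repeated step $s\le T$. Let $\nu_T$ be the unnormalized law of $\sigma_T$ on this event. There are at least $T-n$ repeated steps, so

$$0\le\nu_T\le\mu_T,\qquad 1-\nu_T(S_n)\le4u_Tp_T.\tag{2}$$

For a partition $\lambda$ of $n$, let $d_\lambda$ be the dimension of its irreducible orthogonal representation, and let $\hat\nu(\lambda)$ be the image of $\nu$ in that representation. Put $k(\lambda)=n-\max(\lambda_1,\lambda_1')$, where $\lambda'$ is the conjugate partition.

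**Lemma 4** (proof in Appendix D). *Let $\delta=10^{-4}$. If $\Delta_T\le1$, $u_Tp_T\le6$ and $u_T\le\delta n$, then*

$$\sum_{k(\lambda)=k}d_\lambda\|\hat\nu_T(\lambda)\|_F^2\le C^k\qquad(1\le k\le\delta n).$$

Any further $n$ steps contract these Fourier coefficients by $e^{-k}$, which leads to the main result.

**Theorem 1** (proof in Appendix E). *For every $n\ge3$, every order $\pi$ and every $c\ge0$,*

$$d(T)\ge1-Ce^{-c}\quad\text{if }0\le T\le\tau_\pi-cn,\qquad d(T)\le Ce^{-c/2}\quad\text{if }T\ge\tau_\pi+cn.$$

*In particular, $t_{\rm mix}(\epsilon)=\tau_\pi+O_\epsilon(n)$, uniformly in $\pi$.*

**Theorem 2** (proof in Appendix E). *A sequence of orders, one for each $n$, has cutoff if and only if $t_{\rm mix}(1/4)/n\to\infty$.*

### 3.3 Comparison with the existing results

**Comparison with universal bounds.** Proposition 2 gives $\tau_\pi\le n\log n+O(n)$, the bound of [7, 18]. Theorem 1 replaces it by matching upper and lower bounds for each order.

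**Comparison with one-card bounds.** The reduction in [15] is one-sided and covers $o(\sqrt{n/\log n})$ cards. Theorem 1 is two-sided and covers all $n$ cards. Up to a constant factor, $\Delta_T$ is the sum of the squared Hellinger distances of the cards from uniform. This is the quantity that governs $n$ independent cards.

**Different notions of mixing.** For a random order, our statements are conditional on the order. The upper bounds pass to a hidden order by convexity, but the lower bounds need not.

## 4 The Slowest Without-replacement Order

The constant order is asymptotically the slowest of all. Theorem 1 also identifies the slowest order among those that visit each position once per epoch. The *back-and-forth order* alternates the epochs $(1,\dots,n)$ and $(n,\dots,1)$.

**Theorem 3** (proof in Appendix F). *Let $\zeta=4.4934\ldots$ be the least positive solution of $\tan\zeta=\zeta$, and put*

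$$c^\star=\frac1{2+\log(1+\zeta^2)}=0.1978\ldots.$$

*Every without-replacement order has $t_{\rm mix}(\epsilon)\le c^\star n\log n+O_\epsilon(n)$. The back-and-forth order has $t_{\rm mix}(\epsilon)=c^\star n\log n+O_\epsilon(n)$.*

Thus, asymptotically, every without-replacement order is more than $2.5$ times as fast as iid uniform sampling.

## 5 Other Sampling Orders

### 5.1 Orders that omit positions

To leading order, a mixing time can exceed $\frac12n\log n$ only because of unvisited positions.

**Proposition 3** (proof in Appendix G). *Let $T^\circ=\min\{T:u_Tp_T\le1\}$. Then*

$$T^\circ-O(n)\le\tau_\pi\le\max\{T^\circ,\tfrac12n\log n\}+O(n\log\log n).$$

*For an iid uniform order, the conditional mixing times satisfy $t_{\rm mix}(\epsilon)/(n\log n)\to\frac12$ in probability, for every $\epsilon\in(0,1)$.*

### 5.2 Orders with reversals

A *run* is a sequence of at most $n$ steps that moves through consecutive positions of $\mathbb Z/n\mathbb Z$ in one direction. In Pak's order [13, Section 4], the left hand moves around this cycle and reverses with probability $1/n$ at each step.

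**Proposition 4** (proof in Appendix G). *For every $m$ there is $c_m>0$ such that, for large $n$, $\Delta_T\ge c_mn$ whenever the first $T$ steps consist of at most $m$ runs. Consequently, Pak's order has cutoff conditionally on the order, in probability.*

## 6 Conclusion and Discussion

One card determines the mixing time of every deterministic semi-random transposition shuffle to within $O(n)$ steps. This characterizes cutoff and reduces the comparison of orders to products of block-averaging matrices. We have not determined whether $\tau_\pi$ is of order $n\log n$ for Pak's order. A sharp criterion for hidden random orders also remains open.

## References

[1] D. Aldous and P. Diaconis. Shuffling cards and stopping times. *Amer. Math. Monthly* 93, 1986.

[2] P. Caputo, T. Liggett and T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.* 23, 2010.

[3] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

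[4] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 1981.

[5] P. Ferrari, E. Presutti, E. Scacciatelli and M. Vares. The symmetric simple exclusion process, I: Probability estimates. *Stochastic Process. Appl.* 39, 1991.

[6] L. Flatto, A. Odlyzko and D. Wales. Random shuffles and group representations. *Ann. Probab.* 13, 1985.

[7] M. Ganapathy. Robust mixing. *Electron. J. Probab.* 12, 2007.

[8] D. Goldstein and D. Moews. The identity is the most likely exchange shuffle for large $n$. *Aequationes Math.* 65, 2003.

[9] X. Huang, K. Yuan, X. Mao and W. Yin. Improved analysis and rates for variance reduction under without-replacement sampling orders. *NeurIPS*, 2021. arXiv:2104.12112.

[10] V. Jain and E. Nestoridi. Hitting-time mixing for the star transposition shuffle. arXiv:2608.13727, 2026.

[11] I. Mironov. (Not so) random shuffles of RC4. *CRYPTO*, 2002.

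[12] I. Mironov. Mixing time of the random-pair Monte shuffle. arXiv:2611.03959, 2026.

[13] E. Mossel, Y. Peres and A. Sinclair. Shuffling by semi-random transpositions. *FOCS*, 2004. arXiv:math/0404438.

[14] R. Oliveira. Mixing of the symmetric exclusion processes in terms of the corresponding single-particle random walk. *Ann. Probab.* 41, 2013.

[15] R. Pymar. Partial mixing of semi-random transposition shuffles. arXiv:1302.2601, 2013.

[16] D. Robbins and E. Bolker. The bias of three pseudo-random shuffles. *Aequationes Math.* 22, 1981.

[17] B. Sagan. *The Symmetric Group*, 2nd edition. Springer, 2001.

[18] L. Saloff-Coste and J. Zúñiga. Convergence of some time inhomogeneous Markov chains via spectral techniques. *Stochastic Process. Appl.* 117, 2007.

[19] L. Saloff-Coste and J. Zúñiga. Refined estimates for some basic random walks on the symmetric and alternating groups. arXiv:0809.0688, 2008.

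[20] D. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.* 14, 2004.

# Appendix

## A One Card

### A.1 Proof of Proposition 1

A step at $i$ maps a probability row vector $v$ to

$$(1-1/n)\,vG_i+e_i^\top/n,\tag{3}$$

and it fixes the uniform vector. Subtracting the evolution of the uniform vector from that of $e_x^\top$ gives (1).

Let $r_s$ be the law of $\sigma_s(x)$ restricted to the event that some hand has chosen position $x$ by step $s$. Before the first visit to $x$, we have $r_s(\pi_s)=1/n$, and every other entry of $r_s$ is an average of entries of $r_{s-1}$. Thus $r_s\le1/n$ entrywise during this period. The first visit to $x$ averages the entries and adds at most $1/n$ to each. From then on $r_s$ is the full law, and later steps only average its entries. ∎

### A.2 Proof of Proposition 2

The function $(a,b)\mapsto(a-b)^2/(a+b)$ is convex and positively homogeneous on $\mathbb R_+^2$, hence subadditive. Consider its sum over the coordinates of two nonnegative vectors. This sum does not increase when both vectors are multiplied by a stochastic matrix, or when the same nonnegative vector is added to both. Part 1 now follows from (3).

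Part 2 follows from $P_T(x,y)\le2/n$. For part 3, each $w\in W_T$ has $P_T(w,w)\ge p_T\ge2/n$, and so contributes at least $p_T/6$ to $\Delta_T$. ∎

## B Proof of Lemma 1

For any real matrix $a$, let $L(\sigma)=\sum_xa(x,\sigma(x))$. We first show that

$$\operatorname{Var}L(\sigma_T)\le4\sum_x\operatorname{Var}a(x,\sigma_T(x)).\tag{4}$$

The Doob martingale of $a(x,\sigma_T(x))$ at time $s$ is a function of $\sigma_s(x)$. Condition on the first $s-1$ steps. For a card $x$ not at $\pi_s$, its next value is a constant plus $c_x\mathbf 1\{R_s=\sigma_{s-1}(x)\}$, with variance $c_x^2(n-1)/n^2$.

These events are disjoint. The sum over these cards therefore has variance at most $\sum_xc_x^2/n$, which is at most twice the sum of their variances. Including the remaining card costs another factor of two. Summing over $s$ proves (4). Letting $T\to\infty$ proves the same inequality under $U$.

Take $a=(P_T-1/n)/(P_T+1/n)$ entrywise. The means of $L$ under $\mu_T$ and $U$ differ by $\Delta_T$. Its two variances add up to at most $4\sum_{x,y}(P_T+1/n)a^2=4\Delta_T$. Chebyshev's inequality at the midpoint of the means gives the lemma. ∎

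## C The Order-specific Norm

### C.1 Proof of Lemma 2

Fix $y$ and write $i=\pi_s$, $\alpha=\alpha_{s-1}$ and $\phi=\phi_{s-1}$. Let $\Phi(y)$ be the weight computed with $\phi$, but with cycles classified at time $s$. Put

$$r_j=\Phi_{s-1}((i\;j)y)/\Phi(y).$$

It suffices to show that $\frac1n\sum_jr_j\le b_s\Phi_s(y)/\Phi(y)$. Multiplication by $(i\;j)$ exchanges the arcs entering $i$ and $j$. There are four cases.

- **$j=i$.** Then $r_i\le\sqrt{n+1}$, and $r_i=1$ at a repeated step.
- **Different components.** If one is a chain, no cycle is created. Two cycles of lengths $\ell,\ell'$ merge, and $\phi(\ell+\ell')\le\sqrt{\phi(\ell)\phi(\ell')}$. In both cases $r_j\le1$.
- **The same chain, at distance $m$.** A cycle of length $m$ is created, so $r_j\le1+n\alpha/m^2$.
- **The same cycle, of length $\ell$.** It splits into cycles of lengths $m\le\ell/2$ and $\ell-m$. If it is closed at time $s$, the piece not containing $i$ is closed at time $s-1$. Since $\phi$ decreases, in both the open and the closed case
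$$r_j\le\frac{\phi(m)\phi(\ell-m)}{\phi(\ell)}\le1+\frac{5n\alpha}{m^2}.$$
The last inequality uses $\phi(\ell-m)/\phi(\ell)\le\min\{4,\,1+4n\alpha/\ell^2\}$.

Each $m$ arises for at most two values of $j$. Hence

$$\frac1n\sum_jr_j\le1+17\alpha+\frac{\sqrt{n+1}}n\le20.$$

This proves part 1. In part 2 we have $\Phi_s\ge(1-1/n)^n\Phi\ge\Phi/4$, which settles first visits.

Now let $D=[n]$ and let step $s$ be repeated. Put $x_c=\phi(|c|)^{-1/2}$ and $A=\frac1n\sum_c(1-x_c^2)$. If $j$ lies in a cycle $c\not\ni i$, then $r_j\le x_c$. This follows from the monotonicity of $\phi$ when both cycles are closed or the cycle of $i$ is open. When $c$ is open, it follows from $\phi(\ell+\ell')\le\sqrt{\phi(\ell)\phi(\ell')}$.

We have $|c|(1-x_c)\ge1-x_c^2$ for $|c|\ge2$. For $|c|=1$ the deficit is at most $x_c\le(n\alpha)^{-1/2}$. Therefore

$$\frac1n\sum_jr_j\le1+17\alpha-\frac1n\sum_{c\not\ni i}|c|(1-x_c)\le\exp\Big(17\alpha-A+\frac1n+(n\alpha)^{-1/2}\Big).$$

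Replacing $\alpha$ by $(1-1/n)\alpha$ multiplies $\phi(|c|)$ by $1-(1-x_c^2)/n$. Since $\log(1-v)\ge-v-v^2$ on $[0,1/2]$, we get $\Phi_s(y)\ge e^{-A-1/n}\Phi(y)$. This proves part 2. ∎

### C.2 Proof of Lemma 3

The initial law has norm $(1+n)^{-|D|}$. If $c(y)$ denotes the number of cycles of $y$, then

$$\sum_y(1+n)^{c(y)}\le(2n)^{|D|}.\tag{5}$$

Indeed, when the values of $y$ are chosen in turn, each has at most $n$ choices, and at most one choice closes a cycle.

In part 1 all cycles are closed at time $T$. Lemma 2 gives $\mathbb P(\sigma_T|_D=y)\le20^Tn^{-|D|}(1+n)^{c(y)/2}$. Square this bound and apply (5).

In part 2, the assumption $p_T\ge1/n$ gives $T\le n\log n$ and

$$\sum_{s\le T}(np_{s-1})^{-1/2}\le\sum_{j\ge0}(1-1/n)^{j/2}\le2n.$$

Also $\sum_sp_{s-1}\le n$, and there are at most $n$ first visits. Thus $\prod_sb_s\le C^n$.

At most $u_T$ cycles are open at time $T$, so

$$\Phi_T(y)^2\le(1+n)^{c(y)}(1+np_T)^{u_T}\le(1+n)^{c(y)}e^{6n}.$$

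By (5), $\sum_\sigma\mu_T(\sigma)^2\le(C/n)^n$. ∎

## D Proof of Lemma 4

Write $W=W_T$, $u=u_T$ and $p=p_T$, and put

$$\eta=\frac k{\delta n}\le1,\qquad \xi=1.1,\qquad \Lambda=e^{T/(4n)}.$$

Then $p\Lambda^4\le1$ and $n\ge10^4$. We expand the action on $k$ cards into particle histories. Particles that interact with no other are controlled by $\Delta_T$, and every remaining particle contributes a small factor.

### D.1 Reduction to harmonic functions

Let $\Omega_k$ be the set of $k$-tuples of distinct positions. Let $H_k\subset\mathbb R^{\Omega_k}$ consist of the functions whose sum over any one coordinate vanishes. This space is invariant under $S_n$.

We use the following standard facts [3, 17]. Suppose $\lambda_1=n-k$, and let $\lambda^*$ be $\lambda$ without its first row.

- The dimensions satisfy $d_\lambda\le\binom nkd_{\lambda^*}$.
- By Young's rule, $\lambda$ occurs $d_{\lambda^*}$ times in $\mathbb R^{\Omega_k}$ and does not occur in $\mathbb R^{\Omega_{k-1}}$. All these copies therefore lie in $H_k$.
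- The representation $\lambda'$ is $\lambda$ tensored with the sign.

For $S\subset W$, set $S_s=S$ at repeated steps and $S_s=\emptyset$ at first visits. For $\gamma=\pm1$, define

$$\nu^\gamma=\sum_{S\subset W}(-1)^{|S|}X^S_T\cdots X^S_1,\qquad X_s^S=\frac1n\Big(\gamma+\sum_{j\notin S_s\cup\{\pi_s\}}(\pi_s\;j)\Big).$$

Inclusion–exclusion gives $\nu_T=\nu^{+1}$. Twisting by the sign turns it into $(-1)^T\nu^{-1}$. Since $\binom nk\le(en/k)^k$, it suffices to prove, for both signs, that

$$\|\nu^\gamma|_{H_k}\|_F^2\le(Ck/n)^k.\tag{6}$$

Write $i=\pi_s$. Let $y^{a\to j}$ be $y$ with coordinate $a$ replaced by $j$, and let $y^{ab}$ be $y$ with coordinates $a,b$ exchanged. In set operations, a tuple stands for its set of entries. Put $q_s(y)=n-1+\gamma-|S_s\cup y|$. For $f\in H_k$,

$$nX_s^Sf(y)=\begin{cases}q_s(y)f(y)+\displaystyle\sum_{a:\,y_a\notin S_s}f(y^{a\to i}),&i\notin y,\\[3mm](\gamma-1)f(y)-\displaystyle\sum_{j\in S_s\setminus y}f(y^{a\to j})+\sum_{b\ne a:\,y_b\notin S_s}f(y^{ab}),&y_a=i.\end{cases}$$

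The second line uses $f(y)+\sum_{j\notin y}f(y^{a\to j})=0$.

Let $(a\;b)$ act on basis vectors by $(a\;b)e_x=e_{x^{ab}}$. The last display says that $X_s^S$ agrees on $H_k$ with the operator $M_s^S$ defined by

$$nM_s^Se_x=\begin{cases}q_s(x)e_x-\displaystyle\sum_{a:\,x_a\in S_s}e_{x^{a\to i}},&i\notin x,\\[3mm]\displaystyle\sum_{j\notin S_s\cup x}e_{x^{a\to j}}+(\gamma-1)e_x+\sum_{b\ne a:\,x_b\notin S_s}(a\;b)e_x,&x_a=i.\end{cases}\tag{7}$$

Since $H_k$ is invariant, every $f\in H_k$ satisfies

$$\nu^\gamma f=\sum_xf(x)r_x,\qquad r_x=\sum_S(-1)^{|S|}M_T^S\cdots M_1^Se_x.$$

For any vectors $r_x$ satisfying the first of these identities,

$$\|\nu^\gamma|_{H_k}\|_F^2\le\sum_x\|r_x\|^2.\tag{8}$$

### D.2 Particle histories

A *path* describes one particle during steps $1,\dots,T$.

- A particle at $\pi_s$ must *act* at step $s$. It either *jumps* to another position or *stays*.
- A particle in $W$ may act at a repeated step by *leaking* to $\pi_s$.
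- In all other cases it keeps its position without acting.

Jumps and leaks are called *moves*.

A *history for $S$* consists of paths from $x_1,\dots,x_k$ that occupy distinct positions at all times, with at most one action per step. Jumps avoid $S_s$, and leaks start in $S_s$. Each stay also names a *partner*, which is a particle located outside $S_s$, possibly the staying particle itself.

Let $q_s$ denote the value of $q_s(\cdot)$ just before step $s$. It equals $n-1+\gamma-k$ minus the number of empty positions in $S_s$. In particular,

$$n/\sqrt\xi\le n-2-k-u\le q_s\le n-1.\tag{9}$$

The operators (7) commute with permutations of coordinates. Expanding their product shows that $r_x$ is the sum, over $S$ and over histories for $S$, of

$$(-1)^{|S|}\prod_{s\le T}\frac{q_s}n\prod_{\text{action steps }s}\frac{\varepsilon_s}{q_s}\;\;(a_1\;b_1)\cdots(a_\ell\;b_\ell)\,e_z.\tag{10}$$

Here $z$ lists the endpoints, and $(a_j,b_j)$ are the staying particles and their partners in time order. The coefficient $\varepsilon_s$ is $-1$ for a leak, $\gamma-1$ for a stay with the particle as its own partner, and $1$ otherwise.

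**Cancellation at unvisited positions.** Call a particle *frozen* if it starts in $W$ and never acts. Suppose some frozen particle is never a partner at a repeated step, and take the first such particle $a$. Changing whether $x_a$ belongs to $S$ preserves the history and every $q_s$, and reverses the sign. All such terms cancel, and we discard them. In every remaining history,

$$\#\{\text{stays at repeated steps}\}\ge\#\{\text{frozen particles}\}.\tag{11}$$

### D.3 Free particles

Call a path *plain* if it has no stay and is never in $W$. Let $E$ be the set of particles whose paths are not plain. The numbers $q_s$ and the restrictions on partners do not depend on the choice of the plain paths.

Two paths that meet outside $W$ remain together until they both act, or until time $T$. Thus, given valid data on $E$, the only further constraints are that endpoints are distinct and that no two paths share an action step.

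Let $\chi(J)$ indicate that no two paths in $J$ share an action step. Möbius inversion gives

$$\chi([k])=\sum_{I\subset[k]\setminus E}\psi_I,\qquad\psi_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\chi(E\cup J).$$

The function $\psi_I$ depends only on the paths in $E\cup I$, and $|\psi_I|\le2^k$. It vanishes unless every path in $I$ shares an action step with another path in $E\cup I$.

Call the particles in $F=[k]\setminus(E\cup I)$ *free*. Summing over their paths replaces $e_z$ in (10) by

$$\mathbf 1_{\Omega_k}\Big(e_{z_{E\cup I}}\otimes\bigotimes_{a\in F}G'(x_a,\cdot)\Big).\tag{12}$$

Here $G'(v,z)$ is the sum of $\prod_{\text{actions}}q_s^{-1}$ over plain paths from $v$ to $z$. The matrix $G'$ depends on $S$ and on the paths in $E$.

For $a\in F$, the coordinate $x_a$ appears only in the factor $G'(x_a,\cdot)$. A term independent of $x_a$ sums to zero against $f\in H_k$. We may therefore **redefine $r_x$ by replacing each $G'(x_a,\cdot)$ with $G'(x_a,\cdot)-h$**, where $h$ is as in Proposition 1. Inequality (8) remains valid.

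### D.4 Estimates for one path

Fix $x\in\Omega_k$. Let $\mathcal V$ be the set of steps at which one of the positions $x_b$ is first visited. A jump is *early* if it lands on some $x_b\notin W$ before its first visit. The weight $\bar w$ of a path is the product of the following factors over its actions.

| Action | Factor |
|---|---|
| early jump | $\xi/(n\eta)$ |
| jump into $W$ | $2\xi/n$ |
| any other jump, or a leak | $\xi/n$ |
| stay at a first visit | $60\delta\eta$ |
| stay at a repeated step | $60\delta\sqrt\eta$ |

The *endpoint vector* of a family of paths has as its $z$-th entry the total weight of the members that end at $z$.

**Lemma 5.** *For paths from $x_a$, the endpoint vectors satisfy the following bounds.*

1. *For plain paths, every entry is at most $C\Lambda/n$. For plain paths acting at a given step outside $\mathcal V$, every entry is at most $C\Lambda^2/n^2$.*
2. *For paths with a move and a stay, the norm is at most $C\Lambda\sqrt k/n$.*
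3. *For non-plain paths with a move and no stay, the norm is at most $C\Lambda^2\sqrt u/n+C\Lambda n^{-1/2}\mathbf 1\{x_a\in W\}$.*

*Proof.* For the moment, raise the factor of every stay to $60\delta$. A particle is *ready at $s$* if it is at $\pi_s$ just before step $s$. Let $Z(s)$ be the total weight of segments leading from ready at $s$ to ready at some $s'\in[s,T]$, including the empty segment.

We show by backward induction that $Z(s)\le A_s:=100e^{(T-s)/(4n)}$. Split according to the first action.

- A stay contributes at most $60\delta A_s$.
- Early jumps contribute at most $\xi\delta A_s$.
- Jumps into $W$, followed by leaks, contribute at most $2\xi\delta\cdot\frac\xi n\sum_{j\ge1}e^{-j/(4n)}A_s\le8\xi^2\delta A_s$.
- The other jumps have distinct targets, whose next visits occur at distinct steps. They contribute at most $\frac\xi n\sum_{j=1}^ne^{-j/(4n)}A_s\le0.974A_s$.

Thus $Z(s)\le1+0.99A_s\le A_s$. It follows that, from any position and time, the segments ending in a ready state have total weight at most $C\Lambda$. The same holds for segments ending on arrival in $W$.

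After its last move a path is determined, because it can only stay. A last move that is a leak to $z$ is followed by a stay at every later visit to $z$, so the possible leak times contribute a geometric series. Splitting at the last move now gives, from any position and time,

$$\text{weight of paths to $z$ having a last move that is not an early jump}\le C\Lambda/n.\tag{13}$$

The last move of a plain path is not early. An action of a plain path at a step outside $\mathcal V$ is preceded by a non-early jump to a specified position. Splitting at that action proves part 1.

For part 2, restore the factors of the stays. Paths covered by (13) contribute at most $C\Lambda\sqrt\eta/n$ per entry. If the last move is an early jump, it is followed by a stay at a first visit. These two actions have joint weight at most $C/n$. Such paths contribute at most $C\Lambda/n$ to each of at most $k$ entries.

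In part 3, every entry is at most $C\Lambda/n$ by (13). If both $x_a$ and $z$ lie outside $W$, splitting at the first jump into $W$ improves this to $C\Lambda^2u/n^2$. ∎

### D.5 The free kernel

Estimate (13) gives $G(v,z)\le C\Lambda/n$ for $v\notin W$. The rows of $G$ indexed by $W$ are rows of the identity, so $h(z)\le C\Lambda/n$.

If $v$ or $z$ lies in $W$, then $G'(v,z)=0$. Otherwise $G'(v,z)$ and $G(v,z)$ are sums over the same paths. For a path with $N$ jumps, (9) gives

$$0\le\prod_{\text{actions}}q_s^{-1}-(n-1)^{-N}\le CN\frac{k+u}n\Big(\frac{\sqrt\xi}n\Big)^N\le C\frac{k+u}n\Big(\frac\xi n\Big)^N.$$

Hence $|G'(v,z)-G(v,z)|\le C\Lambda(k+u)/n^2$ for $v,z\notin W$.

Combine these bounds with (1), part 2 of Proposition 2, and $\Delta_T\le1$. We obtain one matrix $\bar G$, independent of $x$, $S$ and the paths, such that

$$|G'(v,z)-h(z)|\le\bar G(v,z),\qquad\|\bar G\|_F\le\frac{\sqrt3}{p\sqrt n}+C\Lambda\sqrt{\frac{k+u}n}.\tag{14}$$

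### D.6 Summation of the histories

We now bound $|r_x|$ entrywise. Divide the particles into eight classes. The first is $F$. The set $E$ splits into four classes:

- $E_0$: frozen particles;
- $E_1$: particles with a move and no stay;
- $D_0$: particles with a stay and no move;
- $D_1$: particles with a stay and a move.

Put $D=D_0\cup D_1$. Let $I_1$ consist of the particles of $I$ that share an action step in $\mathcal V$ with another path in $E\cup I$. If $m\ge2$ paths act at a first visit, at least $m-1$ of them arrived by early jumps. Thus the paths in $E\cup I$ make at least $|I_1|/2$ early jumps.

Join two paths of $E\cup I$ when they share an action step outside $\mathcal V$. No vertex of $I\setminus I_1$ is isolated in this graph. By two-colouring a spanning forest, we can write $I\setminus I_1=I_2\sqcup I_3$ so that $|I_3|\ge|I_2|$ and each vertex of $I_3$ has a neighbour outside $I_3$.

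There are at most $8^k$ assignments of classes. Fix one of them.

**The sum over $S$.** Let $V\subset W$ be the set of positions in $W$ that the paths ever occupy. At every step $q_s/n\le(1-1/n)^k$. At repeated steps $q_s/n\le(1-1/n)^{k+|S\setminus V|}$. Therefore

$$\sum_S\prod_s\frac{q_s}n\le2^{|V|}p^k(1+4p)^u\le2^{|V|}p^ke^{24}.$$

The size of $V$ is at most $k$ plus the number of jumps into $W$. So $2^{|V|}$ is absorbed by $2^k$ and the factors in the table.

**The sum over partners.** Retain (11), and drop all other restrictions on partners. A stay by particle $a$ is then dominated entrywise by $(2k/q_s)\bar X_a$, where $\bar X_a=\frac1k\sum_{b\in[k]}(a\;b)$. By (9), this is at most $\xi^{-1/2}\,60\delta\eta\,(\bar X_a/20)$.

Compare the true weights with the table. Every action has a spare factor $\xi^{-1/2}$. Every early jump has a further factor $\eta$, and every stay at a repeated step has a further factor $\sqrt\eta$. The contribution of the fixed assignment to $|r_x|$ is therefore at most

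$$C^kp^k\eta^{(|E_0|+|I_1|)/2}\sum_\omega\xi^{-N(\omega)/2}\prod_{a\notin F}\bar w(\omega_a)\;Y_\omega\,\mathbf 1_{\Omega_k}\Big(e_{z_{E\cup I}}\otimes\bigotimes_{a\in F}\bar G(x_a,\cdot)\Big).\tag{15}$$

Here $N(\omega)$ counts the actions, and $Y_\omega$ is the ordered product of $\bar X_a/20$ over the stays. The sum runs over paths of the prescribed kinds. We keep only two constraints between paths: those in $D$ have distinct action steps, and each path in $I_3$ has a neighbour outside $I_3$.

**Particles without stays.** Sum first over the paths in $I_3$. If the other paths have $N$ actions in total, part 1 of Lemma 5 bounds each resulting endpoint vector entrywise by $CN\Lambda^2/n^2$. Since $N^m\xi^{-N/2}\le(Ck)^m$ for $m\le k$, we may replace this bound by $Ck\Lambda^2/n^2$ and drop the factor $\xi^{-N(\omega)/2}$.

The operator $Y_\omega$ depends only on the paths in $D$, so the remaining sums outside $D$ factorize. Together with the displayed power of $\eta$, they form a product vector $B$ in the coordinates outside $D$. Its norm is the product of the following contributions.

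- A free particle contributes $\|\bar G(x_a,\cdot)\|$.
- A frozen particle contributes $\sqrt\eta\,\mathbf 1\{x_a\in W\}$.
- A particle in $E_1$ contributes at most the bound in part 3 of Lemma 5.
- The particles of $I$ together contribute at most $(C\Lambda^2\sqrt k/n)^{|I|}$, because $|I_3|+|I_1|/2\ge|I|/2$.

**Particles with stays.** Let $v$ be supported on tuples in $\Omega_k$ whose coordinates in $D$ have prescribed values. For coordinate permutations $g$ and $g'$, the vectors $gv$ and $g'v$ are orthogonal unless $g|_D=g'|_D$.

A product of $\ell$ operators $\bar X_a$ is the law of a semi-random shuffle of $k$ cards, whose order here visits all of $D$. Part 1 of Lemma 3 and the normalization $20^{-\ell}$ give

$$\|Y_\omega v\|\le(2/k)^{|D|/2}\|v\|.\tag{16}$$

A particle in $D_0$ has only one possible path, of weight at most $\eta$. For $a\in D_1$, let $\beta_a$ be the endpoint vector in part 2 of Lemma 5. Omit the factor $C^kp^k$, and group the terms of (15) into vectors $v_z$ according to the endpoints $z$ of $D_1$. By (16),

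$$\|v_z\|\le\eta^{|D_0|}(2/k)^{|D|/2}\|B\|\prod_{a\in D_1}\beta_a(z_a).$$

Every tuple in the support of $v_z$ contains all entries of $z$. A given tuple therefore lies in at most $k^{|D_1|}$ of these supports. The Cauchy–Schwarz inequality yields

$$\Big\|\sum_zv_z\Big\|\le(\eta\sqrt{2/k})^{|D_0|}\,\|B\|\prod_{a\in D_1}\sqrt2\,\|\beta_a\|\le(C\Lambda\sqrt k/n)^{|D|}\|B\|.$$

**Completion.** Summing over the assignments of classes gives

$$\|r_x\|\le C^kp^k\prod_{a=1}^k\Big(\|\bar G(x_a,\cdot)\|+\frac{\Lambda^2\sqrt{k+u}}n+\Lambda\sqrt{\frac kn}\,\mathbf 1\{x_a\in W\}\Big).$$

Square this bound, extend the sum over $x$ to $[n]^k$, and use (14):

$$\sum_x\|r_x\|^2\le\Big[\frac Cn\big(1+p^2\Lambda^4k(u+1)\big)\Big]^k\le\Big(\frac{Ck}n\Big)^k.$$

The last step uses $p\Lambda^4\le1$ and $up\le6$. With (8), this proves (6) and Lemma 4. ∎

## E The Mixing Time

### E.1 Proof of Theorem 1

The lower bound follows from Lemma 1, part 1 of Proposition 2, and $\Delta_{\tau_\pi-1}>1$.

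For the upper bound, the Cauchy–Schwarz inequality and Plancherel's formula [3] give, for every measure $\nu$ on $S_n$,

$$\|\nu-\nu(S_n)U\|_1^2\le\sum_{\lambda\ne(n)}d_\lambda\|\hat\nu(\lambda)\|_F^2\le n!\sum_\sigma\nu(\sigma)^2.\tag{17}$$

The symmetric matrix $\hat X_i(\lambda)$ has eigenvalues $(\lambda_r-r+1)/n$, where $r$ ranges over rows ending in a removable box [6]. Its operator norm is thus at most $1-k(\lambda)/n$. On the sign representation it equals $-(1-2/n)$.

Write $\tau=\tau_\pi$. By monotonicity of $d$, it suffices to prove $d(\tau+2cn)\le Ce^{-c}$ for all integers $c$ above an absolute constant.

**Case 1: $p_\tau\le6/(\delta n)$.** Then $\tau\ge n\log n-Cn$. Since $\sum_{\lambda_1=n-k}d_\lambda^2\le n^{2k}/k!$, inequality (17) gives

$$4d(T)^2\le e^{-4T/n}+2\sum_{k\ge1}\frac{(n^2e^{-2T/n})^k}{k!}.$$

This proves the claim in Case 1.

**Case 2: $p_\tau>6/(\delta n)$.** Then $n>6/\delta$, and Proposition 2 gives $u_\tau p_\tau\le6$ and $u_\tau<\delta n$. Put $T=\tau+cn$. Lemma 4 applies at time $T$, and (2) gives $1-\nu_T(S_n)\le24e^{-c}$.

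Convolution with a probability measure does not increase the Euclidean norm. Part 2 of Lemma 3, applied at time $\tau$, therefore gives $n!\sum_\sigma\nu_T(\sigma)^2\le C^n$.

Let $\nu$ be obtained from $\nu_T$ by the next $cn$ steps of the order. Split the middle sum in (17) into the sign representation, the range $1\le k(\lambda)\le\delta n$, and the rest:

$$\|\nu-\nu(S_n)U\|_1^2\le e^{-4c}+\sum_{k\ge1}(Ce^{-2c})^k+(Ce^{-2c\delta})^n\le Ce^{-2c}.$$

Since $\nu\le\mu_{T+cn}$, we conclude that

$$d(T+cn)\le1-\nu(S_n)+\tfrac12\|\nu-\nu(S_n)U\|_1\le Ce^{-c}.\qquad∎$$

### E.2 Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, every order satisfies $\mathbb E\operatorname{sgn}(\sigma_T)=(2/n-1)^T$, and hence $d(T)\ge\frac12(1-2/n)^T$.

Suppose $t_{\rm mix}(1/4)\le An$ along a subsequence. For any fixed $\epsilon<e^{-4A}/2$, we have $t_{\rm mix}(\epsilon)\ge2An$ for large $n$. This rules out cutoff. ∎

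## F Proof of Theorem 3

Let $K$ be the one-card transition matrix of one epoch, minus $\mathbf 1\mathbf 1^\top/n$. Changing the permutation of the epoch conjugates $K$ by a permutation matrix. All epochs therefore have the same operator norm $\kappa_n=\|K\|_{\rm op}$. Each step has a symmetric transition matrix, so reversing the epoch transposes $K$. Proposition 1 gives $\|K\|_F\le1$.

After $r\ge1$ epochs, $P_{rn}-\mathbf 1\mathbf 1^\top/n$ is a product of $r$ such matrices. For the back-and-forth order it is $KK^\top K\cdots$, which has operator norm $\kappa_n^r$. Thus

$$\Delta_{rn}\le n\kappa_n^{2r-2}\ \text{ for all without-replacement orders},\qquad\Delta_{rn}\ge\tfrac n3\kappa_n^{2r}\ \text{ for back-and-forth}.\tag{18}$$

It remains to compute $\kappa_n$. With $b=n/(n-1)$, direct iteration gives

$$(G_n\cdots G_1)(j,l)=\frac{b^{j-1}-b^{j-l}\mathbf 1\{l\le j\}}{n-1}.$$

Regard this matrix as an operator on $L^2[0,1]$ with a step kernel. It is within $O(n^{-1/2})$, in Hilbert–Schmidt norm, of the operator $v\mapsto y$ defined by

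$$y(t)=e^t\int_0^1v(s)\,ds-\int_0^te^{t-s}v(s)\,ds.$$

Equivalently, $y'=y-v$ and $y(0)=\int v$. Both operators preserve constants. By (1),

$$\kappa_n^2=e^{-2}\sup_v\frac{\operatorname{Var}y}{\operatorname{Var}v}+O(n^{-1/2}),$$

where variances are taken under Lebesgue measure.

The possible outputs are the functions $y\in H^1[0,1]$ with $y(1)=\int y$. Subtract a constant so that both quantities vanish. Then

$$\operatorname{Var}v=\int(y-y')^2-y(0)^2=\int y^2+\int(y')^2.$$

We must therefore minimize $\int(y')^2/\int y^2$ subject to $y(1)=\int y=0$. The minimum $\zeta^2$ is positive and is attained, by compactness. A minimizer satisfies $-y''=\zeta^2y+\text{const}$ and $y'(0)=0$. So it is proportional to $\cos(\zeta t)-\cos\zeta$, and its mean vanishes exactly when $\tan\zeta=\zeta$.

Every positive root gives an admissible function with quotient $\zeta^2$, so the minimum corresponds to the least root. Hence

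$$\kappa_n^2=\frac{e^{-2}}{1+\zeta^2}+O(n^{-1/2}).$$

Now apply (18) and Theorem 1. ∎

## G Other Sampling Orders

### G.1 Proof of Proposition 3

If $0\le T\le T^\circ-2n-1$, then $u_Tp_T>e^2>6$. Part 3 of Proposition 2 gives $\Delta_T>1$, which proves the lower bound.

For the upper bound, consider the chain with transition matrices $G_{\pi_s}$. After a jump, it avoids jumping during the next $\lfloor(n-1)/2\rfloor$ steps with probability at least $1/2$. Its expected number of jumps is thus at most $C(1+T/n)$.

It follows that $G(x,y)\le C(1+T/n)/n$ unless $x=y\in W_T$, and the same bound holds for $h(y)$. Each exceptional entry contributes at most $|P_T(x,x)-1/n|\le p_T$ to $\Delta_T$. By (1),

$$\Delta_T\le u_Tp_T+Cn(1+T/n)^2p_T^2,$$

which proves the upper bound.

For an iid uniform order, $u_T$ has mean $np_T$ and variance at most $np_T$. Chebyshev's inequality gives $T^\circ=\frac12n\log n+O(n)$ with probability tending to one. Theorem 1 completes the proof. ∎

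### G.2 Proof of Proposition 4

Let $v$ be the indicator of $\{1,\dots,\lfloor n/2\rfloor\}$. Compute $Gv$ by applying the matrices $G_{\pi_s}$ in reverse order, which again consists of at most $m$ runs. All entries remain in $[0,1]$.

During a run through $j_1,j_2,\dots$, the newly written values satisfy

$$y_{r+1}-y_r=\frac{y_r-v^{\rm old}(j_{r+1})}{n-1}.\tag{19}$$

Each run therefore increases the total variation of the vector around the cycle by at most $3$.

Suppose the variance of the entries of $Gv$ tends to zero along some sequence of orders with $n\to\infty$. By Helly's theorem, we can pass to a subsequence on which the arcs and directions of the runs converge, and the vectors between runs converge in $L^1$ on the circle.

In the limit, a run leaves the function unchanged outside its arc. On the arc, (19) becomes $y'=y-v^{\rm old}$. So if the function is constant after a run, it was the same constant before. The final limit is constant and the initial one is not, which is a contradiction.

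The variance is therefore bounded below in terms of $m$. By (1) and the Cauchy–Schwarz inequality in each row,

$$\Delta_T\ge\frac12\sum_x\Big(\sum_y|P_T(x,y)-1/n|\Big)^2\ge\frac{p_T^2}2\sum_x\big((Gv)_x-hv\big)^2\ge c_mn,$$

since $T\le mn$.

For Pak's order and any fixed $A$, the number of reversals in the first $An$ steps is tight, and hence so is the number of runs. It follows that $\mathbb P(\tau_\pi\le An)\to0$. Theorem 1 now gives cutoff. ∎
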